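# A SHORT PROOF OF ARROW ERASURE OVER BINARY CIRCUITS

Claude

*Autonomous unpublished manuscript*

Matúš and Strohmeier proved that if Markov kernels placed around a circuit of binary variables multiply to a probability distribution, then one of them does not depend on its condition. This theorem is derived here directly from the fact that slopes of affine functions multiply under composition. For marginal factorizations over a circuit, the same idea is shown to erase an arrow whenever all state spaces but one have at most two elements. This answers a question from their paper.

## 1. INTRODUCTION

Over an acyclic directed graph, a product of Markov kernels conditioned on parental vertices always sums to one. Over a circuit, summing to one is a constraint on the kernels. The main result of Matúš and Strohmeier, [6, Theorem 4.3], says that for binary variables the constraint can be met in only one way: some kernel ignores its condition, so that its arrow can be erased.

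The only earlier proof known to us is the one in [6]. It first settles the circuit of length two by factoring a polynomial. A longer circuit is then contracted to that case, and one kernel is replaced by the identity kernel, which gives a new distribution. This is repeated around the circuit until a distribution of total mass two appears. The proof in Section 3 has no separate base case, no auxiliary distributions and no iteration. It computes the total mass once, as one plus a product of $n$ slopes, and it uses neither lemmas nor matrices.

The ingredients are familiar. Cutting a loop and composing its kernels is the transfer-matrix method, applied to graphical models in [7] and present also in Proposition 4.2 of [6]. In [1], normalization around a loop is expressed by saying that a stochastic matrix has trace one. The slopes are the second eigenvalues of two-state stochastic matrices, and their products along cycles occur in the analysis of belief propagation, see [4]. Our identity (1) is contained, for $n=2$, in the computation of [6], and its symmetric case for $n=2$ is displayed in [5]. What is contributed here is the observation that the slopes alone prove the whole theorem.

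Section 4 applies the same reasoning when some state spaces are larger. It is not needed for the main theorem.

## 2. BASIC OBSERVATIONS

The terminology is that of [6]. Let $V=\{1,\dots,n\}$, $n\ge2$. Each vertex $v$ has a finite nonempty state space $X_v$, and $X=X_1\times\dots\times X_n$. Marginals are indicated by superscripts. In a directed graph on $V$, the parents of $v$ form the set $pa(v)$, and $cl(v)=\{v\}\cup pa(v)$. A *kernel* at $v$ is a nonnegative function $\psi_v(x_v|x_{pa(v)})$ that sums to one over $x_v$ for each value of the condition $x_{pa(v)}$. It is called *trivial* if it does not depend on the condition.

**Definition 2.1.** With respect to a directed graph on $V$, a probability distribution $P$ on $X$ is

- *recursively factorizable* (RF) if $P=\prod_v\psi_v$ for some kernels $\psi_v$;
- *projectively factorizable* (PF) if $P=\prod_v Q_v/Q_v^{pa(v)}$ for distributions $Q_v$ on $\prod_{u\in cl(v)}X_u$ such that $Q_u$ and $Q_v$ have the same marginal on $pa(u)\cap cl(v)$ for all $u,v$;
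- *consistently factorizable* (CF) if $P=\prod_v Q^{cl(v)}/Q^{pa(v)}$ for a distribution $Q$ on $X$;
- *marginally factorizable* (MF) if $P=\prod_v P^{cl(v)}/P^{pa(v)}$.

Here $0/0=0$. The choices $Q=P$ and $Q_v=Q^{cl(v)}$ show that MF $\Rightarrow$ CF $\Rightarrow$ PF over any graph.

In the *circuit* $C_n$ the only parent of $v$ is $v^-$, where $1^-=n$ and $v^-=v-1$ otherwise. The projectivity conditions over $C_n$ reduce to $Q_v^{v^-}=Q_{v^-}^{v^-}$, $v\in V$. Erasing one arrow of $C_n$ leaves a *path*. We view $\psi_v$ as a channel which turns an input $x_{v^-}$ into the output $x_v$ with probability $\psi_v(x_v|x_{v^-})$.

## 3. FACTORIZATIONS OVER BINARY CIRCUITS

The following is Theorem 4.3 of [6]. No positivity is assumed.

**Theorem 3.1.** Let $n\ge2$ and $|X_v|\le2$ for all $v\in V$. If kernels $\psi_1,\dots,\psi_n$ over $C_n$ multiply to a probability distribution $P$, then at least one of them is trivial.

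*Proof.* A kernel whose condition has only one value is trivial, so let every $X_v$ be $\{0,1\}$. Put
$$d_v=\psi_v(1|1)-\psi_v(1|0).$$
If the input of $\psi_v$ equals 1 with probability $p$, then its output equals 1 with probability $\psi_v(1|0)+d_v\,p$. Send such a bit through $\psi_1,\dots,\psi_n$ in turn. Slopes multiply under composition, so the last output equals 1 with probability $f(p)=c+d_1\cdots d_n\,p$, where $c$ is a constant.

Now $P(x)=\psi_1(x_1|x_n)\psi_2(x_2|x_1)\cdots\psi_n(x_n|x_{n-1})$ is the probability that the input $x_n$ produces the outputs $x_1,\dots,x_n$. Its sum over $x_1,\dots,x_{n-1}$ is thus the probability that $x_n$ comes back unchanged. This is $f(1)$ for $x_n=1$ and $1-f(0)$ for $x_n=0$. Hence
$$\sum_{x\in X}P(x)=f(1)+1-f(0)=1+d_1\cdots d_n. \tag{1}$$
The left side equals one, so some $d_v$ vanishes, and that $\psi_v$ is trivial. $\square$

The derivation of (1) applies to arbitrary binary kernels, so the converse comes with it: if one kernel is trivial, the product is a probability distribution. In matrix language, (1) is the textbook formula $\operatorname{tr}M=1+\det M$ for a $2\times2$ stochastic matrix $M$, combined with the multiplicativity of determinants and the trace formula for a sum over a loop. The proof above needs none of these three facts as input.

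In [6] the theorem is also restated for all four kinds of factorization, by appeal to two lemmas. For completeness, that form is derived directly.

**Corollary 3.2.** Let $n\ge2$ and $|X_v|\le2$ for all $v\in V$. A distribution that is RF, PF, CF or MF w.r.t. $C_n$ has all four properties w.r.t. some path obtained from $C_n$ by erasing one arrow.

*Proof.* We first reduce to the recursive case. Let $P$ be PF via $Q_1,\dots,Q_n$, which covers CF and MF as well. Put $R_v=Q_v^v$, so that $P=\prod_v Q_v/R_{v^-}$. Define a kernel $\psi_v$ as $Q_v/R_{v^-}$ where $R_{v^-}$ is positive, and as $R_v$ elsewhere. If all $R_v(x_v)$ are positive, the products $\prod_v\psi_v$ and $\prod_v Q_v/R_{v^-}$ agree at $x$ factor by factor. If some $R_v(x_v)$ is zero, the $v$-th factor vanishes in both. Thus $P$ is RF via these kernels.

By Theorem 3.1, after a rotation of the labels, $\psi_1$ is trivial. Then $P$ is the law of a Markov chain with initial distribution $\psi_1=P^1$ and transitions $\psi_2,\dots,\psi_n$. In particular, it is RF w.r.t. the path $1\to\dots\to n$. For $v\ge2$ the chain satisfies $P^{\{v-1,v\}}=P^{v-1}\psi_v$. This gives the marginal factorization over the path at every $x$ with all $P^v(x_v)$ positive. At any other $x$ both sides of that factorization vanish. So $P$ is MF, and hence CF and PF, w.r.t. the path. $\square$

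## 4. CIRCUITS WITH LARGER STATE SPACES

When only one state space is binary, the bit can still be sent around the circuit from that vertex. This gives Proposition 4.2 of [6] without solving for a stationary distribution.

**Proposition 4.1.** If $P$ is RF w.r.t. $C_n$, $n\ge2$, and $|X_v|\le2$ for some $v$, then $P$ is PF w.r.t. $C_n$.

*Proof.* Let $P=\psi_1\cdots\psi_n$ and $|X_n|\le2$. Denote by $\phi(\cdot|y)$ the distribution of the last output when $y\in X_n$ is sent through $\psi_1,\dots,\psi_n$. As before, $P^n(y)=\phi(y|y)$. If $X_n=\{0,1\}$, then $\phi(0|0)+\phi(1|1)=1$, whence $\phi(\cdot|0)=\phi(\cdot|1)=P^n$. For a singleton $X_n$ the equality $\phi(\cdot|y)=P^n$ is obvious.

Draw the first input from $P^n$, and let $Q_v$ be the joint distribution of the input and output of $\psi_v$. The last output is again distributed as $P^n$, so all projectivity conditions hold, and $Q_v=Q_v^{v^-}\psi_v$. If $P(x)>0$, the trajectory $x_n,x_1,\dots,x_n$ has the positive probability $P^n(x_n)P(x)$. Then all denominators in $\prod_vQ_v/Q_v^{v^-}$ are positive at $x$, and the product equals $P(x)$. If $P(x)=0$, some $\psi_v$ vanishes at $x$, and so does $Q_v$. $\square$

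Theorem 3.1 may fail once a single state space has three elements, see [6, Example 4.4]. For marginal factorizations, however, one state space can be left unrestricted.

**Theorem 4.2.** Let $P$ be MF w.r.t. $C_n$, $n\ge2$, and let $|X_v|\le2$ for all $v\in V$ with at most one exception. Then $P^{\{v^-,v\}}=P^{v^-}P^v$ for some $v$, and $P$ is MF w.r.t. the path obtained by erasing the arrow $(v^-,v)$.

*Proof.* States of zero marginal probability can be discarded, since both sides of the asserted equalities vanish there. Then $\psi_v=P^{\{v^-,v\}}/P^{v^-}$ are kernels with product $P$, and $\psi_v$ turns an input distributed as $P^{v^-}$ into an output distributed as $P^v$. It suffices to find a trivial $\psi_v$, for it must equal $P^v$ and both assertions follow. We may therefore assume that no state space is a singleton and that $X_1=\dots=X_{n-1}=\{0,1\}$.

Fix $z\in X_n$. Let $g(p)$ be the probability of the last output $z$ when a bit, equal to 1 with probability $p$, is sent through $\psi_2,\dots,\psi_n$. The function $g$ is affine, with slope
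$$d_2\cdots d_{n-1}\,\big[\psi_n(z|1)-\psi_n(z|0)\big]. \tag{2}$$
Here $d_v=\psi_v(1|1)-\psi_v(1|0)$, and the product before the bracket is empty for $n=2$. At $p=P^1(1)$, which lies strictly between 0 and 1, we have $g(p)=P^n(z)$.

Choose $b\in\{0,1\}$ with $P^{\{1,n\}}(b,z)>0$. Summing $P=\psi_1\cdots\psi_n$ over $x_2,\dots,x_{n-1}$ gives
$$P^{\{1,n\}}(b,z)=\psi_1(b|z)\,g(b)=P^{\{1,n\}}(b,z)\,\frac{g(b)}{P^n(z)},$$
so $g(b)=P^n(z)$ as well. Thus $g$ takes the same value at two different points, and (2) vanishes. Since $z$ was arbitrary, either one of $d_2,\dots,d_{n-1}$ is zero or $\psi_n$ is trivial. $\square$

Two exceptions cannot be allowed in general.

**Example 4.3.** (See [6, Example 4.5].) Take $X_1=X_2=\{0,1,2\}$, $X_3=\{0,1\}$, and let $P$ be uniform on $\{000,101,211,220\}$. The product $P^{\{1,2\}}P^{\{2,3\}}P^{\{1,3\}}$ equals $1/64$ on these four points and zero elsewhere, while $P^1P^2P^3$ equals $1/16$ on them. So $P$ is MF w.r.t. $C_3$. Each two-dimensional marginal has a zero although the one-dimensional marginals are positive, so no two of the variables are independent.

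Matúš and Strohmeier note that this distribution factorizes over no path in $C_3$, and they leave open whether the same can happen with two binary state spaces. By Theorem 4.2 it cannot.

For $n=2$, the conclusion of Theorem 4.2 is known without any restriction on the finite state spaces, see [6, Lemma 2.3] and [3, Theorem 1]. Positive distributions that are MF w.r.t. $C_3$ are closely related to the perfect contingency tables of Darroch [2], and we claim no priority for that special case.

## 5. CONCLUSION

Over a binary circuit, the total mass of a product of kernels differs from one by the product of their slopes. Arrow erasure thus amounts to the fact that a product of real numbers vanishes only if a factor does. For marginal factorizations over a circuit, the argument tolerates one arbitrary finite state space. It uses throughout that each vertex has a single parent, and it does not address the problem, raised in [6], of finding all graphs that admit arrow erasure.
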